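# CONFIDENCE BANDS FOR QUANTILE TRAJECTORIES WHEN SPARSE LONGITUDINAL DATA LOOK GAUSSIAN: SHARP BOUNDS ON COVERAGE AND LENGTH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pointwise bands for predicted quantile trajectories in functional linear operator quantile regression assume a Gaussian predictor, which is measured at most $m$ times per subject. We determine what the bands guarantee, with the true coefficients and covariance, if only the observable data behave as in a Gaussian model. When the regression error is independent of the predictor, the bands remain exact. When arbitrarily slight dependence is allowed, the worst coverage over covariances, noise levels and error laws equals the Chebyshev–Markov bound for $m$ normal moments. This holds for every nonzero slope in the varying coefficient, functional linear and history index models. For a nominal 95% band and five visits, the bound is 80.1%. For analytic eigenfunctions the change is abrupt. The band is exact with $2m$ principal components, and the worst case is approached with $2m+1$, for a new subject with $m$ visits and small noise. We also find the exact worst-case cost in expected length of dropping the Gaussian assumption when dependent errors are allowed. It is attained by a randomized band, has order $1/m$, and is 12% at five visits.

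*Key words and phrases:* Confidence band, Functional data analysis, Identifiability, Moment problem, Quantile regression, Sparse design.

## 1. Introduction

In many longitudinal studies each subject contributes a few noisy measurements, so individual predictions remain uncertain however many subjects are enrolled. The standard description of this uncertainty is the Gaussian band of Yao, Müller and Wang (2005a,b). Zhou, Lai and Kong (2025) extended it to the functional linear operator quantile regression (FLOQR) model
$$Q_{Y|X}(t;\tau)=\alpha_\tau(t)+(\mathcal L_X\beta_\tau)(t).\tag{1.1}$$
Their Theorems 3.4 and 3.7 give pointwise bands for the quantile trajectory of a new subject. They assume a Gaussian predictor and a regression error independent of it, and they leave dependent errors for future work.

We ask how far these theorems can be extended. Can the Gaussian assumption be replaced by a statement about observable data? If it is dropped, how much longer must a band be?

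Later bands for sparse data, such as those of Rubín and Panaretos (2020) and Aue, Hörmann and Ofner (2026), also use Gaussian trajectories. Conformal bands (Tassopoulou et al., 2025) avoid this assumption, but they are calibrated on observed targets, whereas (1.1) is never observed. Zhu and Wang (2023) pointed out that sparse designs restrict which features of a process law can be tested. For other latent targets, Armstrong, Kolesár and Plagborg-Møller (2022) calibrated empirical Bayes intervals by moment bounds, and Barber (2020) bounded the length of distribution-free intervals from below.

In probability, moment problems have been used to study sums of $m$-wise independent variables (Benjamini, Gurel-Gurevich and Peled, 2012; see also Diakonikolas et al., 2010). The role of algebraic hypersurfaces in determining a law from its projections is known from Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007). We use both ideas. To our knowledge, neither the sharp coverage nor the optimal length has been determined for bands from sparse functional data.

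A sharp example must overcome three difficulties. (a) A non-Gaussian process must have exactly Gaussian marginals at every set of $m$ times, even if its paths are analytic. (b) The responses must not reveal the change, and (1.1) must still hold. (c) The prediction error must have a nearly arbitrary law, subject to its first $m$ moments. We meet these requirements by applying a determinant of differential operators to a compactly supported function.

We make four contributions. First, we give three conditions under which Gaussian behaviour of the data makes the band exact. Second, allowing dependent errors, we find its exact worst-case coverage and a sharp threshold of $2m$ analytic principal components. Third, in the same setting, we prove a length bound for all bands and construct a band that attains it. Fourth, we study coverage conditional on the new subject's measurements when the covariance is fixed, including a lower bound under independent errors.

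Section 2 gives the framework and the positive results, and Section 3 the lower bounds. Section 4 evaluates the constants and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 The model and its confidence band

Fix $\tau\in(0,1)$ and $m\ge2$. A *model* specifies the measurement noise and a law of $(X,Y)$ with
$$Y(t)=\alpha_\tau(t)+(\mathcal L_X\beta_\tau)(t)+\varepsilon(t),\qquad P\{\varepsilon(t)<0\mid X\}=\tau\quad\text{for all }t.\tag{2.1}$$
The varying coefficient, functional linear and history index operators are
$$\beta_\tau(t)X(t),\qquad \int_0^1\beta_\tau(s,t)X(s)\,ds,\qquad \beta_\tau(t)\int_0^\Delta\gamma_\tau(s)X(t-s)\,ds.$$
We call the last two *integral operators*. Fix a time $t_0$ and write $\ell(x)=(\mathcal L_x\beta_\tau)(t_0)$. The following conditions hold throughout.

**Condition 1.** The predictor has continuous paths on $[0,1]$, mean zero, covariance $r$, and $\sup_sE|X(s)|^{2m}<\infty$.

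**Condition 2.** The coefficient functions are bounded, and $\operatorname{Var}\ell(X)>0$.

**Condition 3.** Each of $n$ independent training subjects gives at most $m$ measurements $U_{il}=X_i(S_{il})+\sigma e_{il}$, and a fixed positive fraction give exactly $m$. The $S_{il}$ are independent uniform, the $e_{il}$ are independent standard normal, and $\sigma>0$. Responses may be measured at any times, with additive noise. Times, noise and trajectories are mutually independent.

A new subject has measurements $U^*=X^*(\mathbf s)+\sigma e$ at fixed times $\mathbf s=(s_1,\dots,s_k)$, with $k\le m$. The target is $Q^*=\alpha_\tau(t_0)+\ell(X^*)$. Put
$$a=\operatorname{Cov}(U^*)^{-1}\operatorname{Cov}(U^*,Q^*),\qquad \widetilde Q=\alpha_\tau(t_0)+a^TU^*,$$
$$\omega=\operatorname{Var}(Q^*-\widetilde Q)>0,\qquad D=(Q^*-\widetilde Q)/\sqrt\omega.$$
Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Set $z=\Phi^{-1}(1-\alpha/2)$ and $z_\tau=\Phi^{-1}(\tau)$. The bands of Zhou, Lai and Kong are plug-in versions of
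$$\widetilde Q\pm z\sqrt\omega,\tag{2.2}$$
whose coverage is $P(|D|\le z)$.

A *Gaussian model* $P_0$ is one in which $X$ is Gaussian and $\varepsilon$ is independent of $X$. The error law is unrestricted.

**Definition.** A model is an *$m$-mimic* of $P_0$ if it has the same coefficient functions and measurement noise, and if
$$\big(X(s_1),\dots,X(s_m),Y(\cdot)\big)$$
has the same law as under $P_0$ for all $s_1,\dots,s_m$.

The training data and $U^*$ have the same joint law under $P_0$ and under a mimic, for every $n$. Hence no test separates the two. Any estimators of $\widetilde Q$ and $\omega$ that are consistent under $P_0$ are also consistent under the mimic.

### 2.2 Calibration strategy

Let $\mathcal P_m$ be the real polynomials of degree at most $m$, and define
$$\pi_m=\sup\{Ep(Z):p\in\mathcal P_m,\ p\le \mathbb I_{(-z,z)}\},\tag{2.3}$$
$$\Lambda_m=\min\Big\{\int(1-q)_+\,dx:\ q\in\mathcal P_m,\ q\ge0,\ Eq(Z)\le\alpha\Big\}.\tag{2.4}$$
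The first is the Chebyshev–Markov bound: the infimum of the probability of $(-z,z)$ over laws with $m$ standard normal moments (Karlin and Studden, 1966). The minimum in (2.4) exists by compactness and Fatou's lemma. Let $q_m$ be a minimizer, scaled so that $Eq_m(Z)=\alpha$.

The quantity $\theta=Eq_m(D)$ is estimable without Gaussian assumptions. Write
$$D=\int X^*d\nu-\sigma\omega^{-1/2}a^Te,\qquad \nu=\omega^{-1/2}\Big(\ell-\sum_la_l\delta_{s_l}\Big),\tag{2.5}$$
where $\ell$ is regarded as a finite signed measure. Then $\theta$ is a known affine function of $M_j=E(\int Xd\nu)^j$, $1\le j\le m$.

Let $\nu_n$ be the histogram density of $\nu$ on $\lceil\log n\rceil$ equal cells. Estimate $M_j$ by averaging $\prod_{l\le j}\nu_n(S_{il})U_{il}$ over subjects with $m$ visits. Let $\hat\theta$ be the larger of $\alpha$ and the resulting estimate of $\theta$. With an independent uniform variable $W$, put
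$$\widehat C_n=\{\widetilde Q+\sqrt\omega\,x:\ q_m(x)\le W\hat\theta/\alpha\}.\tag{2.6}$$
This uses the randomized Markov inequality of Ramdas and Manole (2023). Here and below, a band is a jointly measurable random set, and its length $|C|$ is its Lebesgue measure.

### 2.3 Theoretical guarantees

**Theorem 2.1.** *Under any $m$-mimic of a Gaussian model, (2.2) has coverage at least $\pi_m$. Moreover, $D$ is exactly standard normal in each of the following cases:*

*(i) $\varepsilon(t_0)$ is independent of $X$;*

*(ii) the operator is the varying coefficient operator and $k\le m-1$;*

*(iii) $r$ has rank at most $2m$ and its eigenfunctions are real analytic on $(0,1)$.*

**Theorem 2.2.** *Given the coefficient functions, $r$ and $\sigma$, the band (2.6) satisfies $\liminf_nP(Q^*\in\widehat C_n)\ge1-\alpha$ under every model (2.1) with these parameters. Under a Gaussian model, $E|\widehat C_n|\to\Lambda_m\sqrt\omega$.*

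**Theorem 2.3.** *For fixed $\alpha\in(0,1)$, as $m\to\infty$,*
$$1-\alpha-\pi_m\asymp m^{-1/2},\qquad \Lambda_m-2z\asymp m^{-1}.$$

**Remark 2.1.** Case (i) of Theorem 2.1 shows that, under independent errors, the Gaussian assumption is needed only through its consequences for the observable marginals. The errors may be Cauchy. The first order in Theorem 2.3 is classical. The second shows that the extra length needed is of smaller order than the coverage that can be lost.

## 3. Lower bounds for specific functional quantile regression models

### 3.1 Coverage of the pointwise band

Let $\mathcal F_m$ be the set of positive $C^\infty$ densities that equal $\varphi$ outside a compact set and share its first $m$ moments. Write $d_{\rm TV}$ for total variation distance.

**Theorem 3.1.** *Fix any bounded coefficient functions with $\ell\ne0$, an even $f\in\mathcal F_m$, and $\eta\in(0,1)$. In each setting below there are a Gaussian model $P_0$, with Gaussian errors, and an $m$-mimic $P_1$ under which*
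$$d_{\rm TV}\big\{\operatorname{Law}(U^*,D),\ \operatorname{Law}(U^*)\otimes f\big\}\le\eta.\tag{3.1}$$

*(a) The operator is any of the three. The covariance has rank $2m+1$ and polynomial eigenfunctions, and $\sigma$ is chosen small. Then (3.1) holds for $k=m$ and all $\mathbf s\in[0,1]^m$ outside a set of measure at most $\eta$.*

*(b) The operator is an integral operator, and $\sigma>0$ is prescribed. The covariance has rank $m+1$ and $C^\infty$ eigenfunctions. Then (3.1) holds for all $k\le m$ and all $\mathbf s$.*

*In both settings, the law of $(X,\varepsilon)$ under $P_1$ is within total variation $\eta$ of a law under which $\varepsilon$ is Gaussian and independent of $X$.*

**Corollary 3.1.** *Fix any of the three operators and any coefficients with $\ell\neq0$. Let the new subject have $m$ independent uniform visit times. The infimum of the coverage of (2.2), over Gaussian models and their $m$-mimics, is $\pi_m$. Restricted to analytic eigenfunctions and rank at most $R$, the infimum is*
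$$1-\alpha\quad\text{if }R\le2m,\qquad\qquad \pi_m\quad\text{if }R\ge2m+1.$$

**Remark 3.1.** Setting (b) shows that analyticity is needed for the threshold $2m$. It also separates the operators. Discarding one of the new subject's $m$ measurements restores exact coverage in the varying coefficient model, but does not improve the worst case for an integral operator.

**Remark 3.2.** The mimics have light tails: their density relative to $P_0$ is bounded above and below. If their error is replaced by an independent one, the predictor data are still exactly Gaussian and the coverage is unchanged. Thus, even under independent errors, no diagnostic based on the predictor measurements alone can justify (2.2).

### 3.2 Length of a valid band

**Theorem 3.2.** *Let $0<L<\Lambda_m$ and $\eta\in(0,1)$. There is $c=c(L,m,\alpha)>0$ such that, in either setting of Theorem 3.1, $P_0$ and $P_1$ can be chosen with the following property. For the visit times described there, every $n$, and every band $C_n$,*
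$$E_{P_0}|C_n|\le L\sqrt\omega\quad\Longrightarrow\quad P_1(Q^*\in C_n)\le1-\alpha-c.$$
*The band may use the training data, $U^*$, independent randomization, and full knowledge of $P_0$ and $P_1$.*

By Theorems 2.2 and 3.2, $\Lambda_m$ is the exact minimax constant. It is the smallest number such that, at every Gaussian model, some band that is asymptotically valid under (2.1) has limiting expected length at most $\Lambda_m\sqrt\omega$.

### 3.3 Conditional coverage for a fixed covariance

The examples above choose the covariance. We now fix it and consider coverage given $U^*=u$, defined by Bayes' formula. Under a Gaussian model this equals $1-\alpha$ for every $u$.

**Condition 4.** For an integer $d\ge1$, the reproducing kernel Hilbert space $\mathbb H$ of $r$ embeds continuously in the Sobolev space $H^d[0,1]$. It contains $C_c^\infty(0,1)$, on which $\|h\|_{\mathbb H}^2=\sum_{j=0}^dc_j\|h^{(j)}\|_2^2$, with $c_j\ge0$ and $c_d>0$.

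Brownian motion and the Ornstein–Uhlenbeck process satisfy this with $d=1$.

**Theorem 3.3.** *Let $P_0$ be a Gaussian functional linear model satisfying Condition 4, with continuous slope $\beta_\tau(s,t)=b(s)\not\equiv0$ and error $\varepsilon(t)=Z-z_\tau$. Fix $\sigma$, $\mathbf s$ and $u$. As $m\to\infty$,*
$$1-\alpha-\inf_{m\text{-mimics }P}P(|D|\le z\mid U^*=u)\asymp m^{-d-1/2}.$$

The last result shows that independent errors give only weak protection for conditional coverage in finite samples.

**Theorem 3.4.** *Let $P_0$ be any Gaussian model, with any of the three operators. Suppose each subject has at most $m$ response measurements, with independent normal noise of positive variance. Fix $\mathbf s$ and $u$, and compute (2.2) from $P_0$. For all large $n$, the law of $X$ can be changed, keeping the errors independent, so that the law of the training sample moves by $O(n^{-1})$ in total variation and the coverage given $U^*=u$ is at most $1-\alpha-c(\log n)^{-1/2}$. Here $c>0$ does not depend on $n$.*

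## 4. Numerical results

Table 1 gives the constants for $\alpha=0.05$; they are derived in Section S7. The third column is the length obtained by increasing the multiplier in (2.2) until the worst-case coverage is 95%.

**Table 1.** Coverage, and length in units of $\sqrt\omega$.

| Visits $m$ | Worst coverage $\pi_m$ | Length with a larger multiplier | Optimal length $\Lambda_m$ |
|---|---|---|---|
| 2 or 3 | 0.740 | 8.94 | 5.96 |
| 4 or 5 | 0.801 | 5.35 | between 4.38 and 4.39 |
| Predictor known to be Gaussian | 0.950 | 3.92 | 3.92 |

The simulations of Zhou, Lai and Kong use at most five visits. For such a design, increasing the multiplier costs 37% in length, whereas (2.6) costs 12%.

## 5. Concluding remarks

The Gaussian and independence assumptions behind the FLOQR bands are linked. Independence lets the responses identify the law of the prediction error. Without it, the worst case is governed exactly by $m$ moments, and a pointwise band of the usual length cannot be justified from the data alone.

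The constants $\pi_m$ and $\Lambda_m$ are worst-case values over covariances. Our examples use widely separated eigenvalues, and Theorem 3.3 shows that the loss can be much smaller for a fixed covariance. Theorem 2.2 takes the coefficients, covariance and noise level as given. Estimating them under dependent errors is a separate problem.

## Supplementary Material

### S1. Auxiliary results

**Lemma S1.** *For measurable $0\le\psi\le1$,*
$$\inf_{f\in\mathcal F_m}\int\psi f=\max\{Ep(Z):p\in\mathcal P_m,\ p\le\psi\text{ a.e.}\}.$$
*In particular, $\pi_m=\inf_{f\in\mathcal F_m}\int_{-z}^zf$.*

*Proof.* This is the usual moment duality for a restricted class of densities. The inequality $\ge$ is immediate.

Let $\mathcal K$ be the convex set of positive smooth functions equal to $\varphi$ outside a compact set, and put $Af=(\int x^jf)_{j=0}^m$. Since $A$ maps $C_c^\infty(-1,1)$ onto $\mathbb R^{m+1}$, the point $A\varphi$ is interior to $A\mathcal K$. The finite convex function $y\mapsto\inf\{\int\psi f:f\in\mathcal K,Af=y\}$ therefore has a subgradient there. Writing $v_0$ for its value at $A\varphi$, we obtain $p\in\mathcal P_m$ with
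$$\int(\psi-p)f\ge v_0-Ep(Z)\qquad(f\in\mathcal K).$$
Adding large nonnegative bumps to $f$ gives $p\le\psi$ a.e. Letting $f\to0$ pointwise with $f\le\varphi$ gives $Ep(Z)\ge v_0$. ∎

**Lemma S2.** *Suppose $V$ has the first $2N$ moments of $N(0,v)$, where $N\geq1$ and $v\le\bar v$. Put $\Theta=\{N/(4\bar v)\}^{1/2}$. For $|y|\le\Theta$,*
$$|Ee^{iyV}-e^{-vy^2/2}|\le2^{1-N}(y/\Theta)^2.$$

*Proof.* Taylor's theorem bounds the difference by $2(vy^2/2)^N/N!$. Now use $N!\ge(N/e)^N$. ∎

We combine this with Esseen's inequality (Feller, 1971, Section XVI.3). If $F_2$ is a normal distribution function and hats denote characteristic functions, then
$$\sup|F_1-F_2|\le\frac1\pi\int_{-\Theta}^{\Theta}\frac{|\hat F_1(y)-\hat F_2(y)|}{|y|}\,dy+\frac{24\sup F_2'}{\pi\Theta}.\tag{S.1}$$

**Lemma S3.** *Let $\zeta_1,\dots,\zeta_{2m}$ be independent, and suppose $\kappa_j=Ee^{iy_j\zeta_j}$ satisfies $|\kappa_j|\le1/80$. There is a function $F(\zeta)$ whose conditional mean given any $m$ coordinates is zero, with $|F-e^{i\sum y_j\zeta_j}|\le10^{-m}$.*

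*Proof.* Keep the high-order terms of the Hoeffding decomposition:
$$F=\sum_{|A|>m}\ \prod_{j\in A}(e^{iy_j\zeta_j}-\kappa_j)\prod_{j\notin A}\kappa_j.$$
Each term has a centred factor outside any given set of $m$ coordinates. At most $4^m$ terms are omitted, each of modulus at most $2^m80^{-m}$. ∎

Finally, two integrations by parts give, for $y\to\infty$ with $\sin(yz)=1$,
$$\int_{-z}^z\cos(yx)\varphi(x)\,dx=2\varphi(z)/y+O(y^{-2}).\tag{S.2}$$

### S2. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* By Fubini's theorem, $M_j$ depends only on the $j$-point marginals of $X$. By (2.5), $D$ therefore has $m$ standard normal moments. For every $p$ in (2.3),
$$P(|D|\le z)\ge Ep(D)=Ep(Z),$$
which proves the first assertion.

(i) We use the argument of Kotlarski (1967). Put $Y_0=Y(t_0)-\alpha_\tau(t_0)$. The function $E\{X(s)e^{iyY_0}\}$ is the same under both models for every $s$. Hence so is $E\{\ell(X)e^{iyY_0}\}$. By independence, for $y$ near zero,
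$$\frac{iE\{\ell(X)e^{iyY_0}\}}{Ee^{iyY_0}}=\frac{d}{dy}\log Ee^{iy\ell(X)}.$$
Thus the characteristic function of $\ell(X)$, and then that of $\varepsilon(t_0)$, is the same under both models near zero. The same follows for
$$Ee^{iy\{\ell(X)-a^TX(\mathbf s)\}}=Ee^{iy\{Y_0-a^TX(\mathbf s)\}}\big/Ee^{iy\varepsilon(t_0)}.$$
A characteristic function that is Gaussian near zero gives all the Gaussian moments, which determine the law.

(ii) Apart from independent normal noise, $D$ involves at most $k+1\le m$ values of $X^*$.

(iii) Write $X=\zeta^T\phi$, where $\phi$ is the vector of $R\le2m$ eigenfunctions. We claim that $s_1,\dots,s_m\in(0,1)$ can be chosen so that the vectors $\phi(s_l),\phi'(s_l)$ span $\mathbb R^R$.

Suppose the span obtained so far has codimension at least two. Take independent vectors $v_1,v_2$ orthogonal to it. The analytic functions $v_1^T\phi$ and $v_2^T\phi$ are linearly independent, so their Wronskian is nonzero at some point. That point adds two dimensions. If the codimension is one, some $\phi(s)$ completes the span. This proves the claim.

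The map $(c,\mathbf s)\mapsto\sum_lc_l\phi(s_l)$ is therefore a submersion at some point, and its image contains an open set. For $v$ in that set, $v^T\zeta$ has its Gaussian law. Hence $\zeta$ has all moments. Each polynomial $v\mapsto E(v^T\zeta)^j$ agrees with its Gaussian counterpart on an open set, and thus everywhere. So $\zeta$ is Gaussian. ∎

*Proof of Theorem 2.2.* The estimator of $M_j$ has variance $O\{(\log n)^{2m}/n\}$ and mean $E(\int\nu_nX)^j$. This mean tends to $M_j$ by path continuity and the moment bound in Condition 1. Thus $\hat\theta\to\max(\theta,\alpha)$ in $L^2$.

Given the training data, the probability of missing $Q^*$ is at most $\min(1,\alpha\theta/\hat\theta)$. This proves validity.

The conditional expected length is $\sqrt\omega\int(1-\alpha q_m/\hat\theta)_+$. It is continuous in $\hat\theta$, and is $O(\hat\theta^{1/2})$ because $q_m$ is a nonconstant nonnegative polynomial. Under a Gaussian model $\theta=\alpha$, so its expectation tends to $\Lambda_m\sqrt\omega$. ∎

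### S3. Proof of Theorem 3.1

**Step 1: a polynomial that vanishes on $m$-point designs.** We construct linearly independent functions $\phi_0,\dots,\phi_K$ and a homogeneous polynomial $H(y_0,\dots,y_K)$ of degree $m+1$ with two properties:

- (H1) $H(y)=0$ whenever $y_j=\sum_{l=1}^mc_l\phi_j(s_l)$ for all $j$.
- (H2) Every monomial of $H(y)-y_m^{m+1}$ contains some $y_j$ with $j<m$.

In setting (a), choose a polynomial $g$, positive on $[0,1]$, with $\ell(g)\ne0$. It exists because such polynomials span a dense subspace of $C[0,1]$. Put
$$K=2m,\qquad \phi_j(s)=g(s)s^j,\qquad H(y)=\det(y_{m+i-j})_{0\le i,j\le m}.$$
Up to sign, $H$ is Sylvester's catalecticant. For $y$ as in (H1), the matrix has entries $\sum_lc_lg(s_l)s_l^is_l^{m-j}$, so its rank is at most $m$. Every permutation other than the identity uses an entry with $i<j$, which gives (H2).

In setting (b), choose smooth $h_0,\dots,h_m$ with disjoint supports and $\ell(h_j)=1$. This is possible because $\ell$ has a nonzero Lebesgue density. Put
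$$K=m,\qquad \phi_m=h_m,\qquad \phi_j=h_j-h_m\ \ (j<m),\qquad H(y)=y_m\prod_{j<m}(y_j+y_m).$$
Any $m$ points miss one of the supports, which gives (H1). Property (H2) is immediate.

**Step 2: the Gaussian model.** For small $\delta>0$, let
$$\sigma_j=1\ \ (j<m),\qquad \sigma_m=\delta,\qquad \sigma_j=\delta^{1+1/(2m)}\ \ (j>m).$$
In setting (a), take $\sigma=\delta^2$. Put $B_j=\mathcal L_{\phi_j}\beta_\tau$; these functions are bounded. For $\lambda>0$, define
$$X=\sum_j\sigma_j\zeta_j\phi_j,\qquad \varepsilon(t)=Z+\lambda\sum_j\xi_jB_j(t)-z_\tau\Big\{1+\lambda^2\sum_jB_j(t)^2\Big\}^{1/2},$$
and define $Y$ by (2.1). Under $P_0$, the vector $(\zeta,\xi,Z)$ has the standard normal density $p_0$. This is a Gaussian model. The whole trajectory $Y$ is a function of $Z$ and the sums $\sigma_j\zeta_j+\lambda\xi_j$.

**Step 3: the perturbation.** The moments of $f-\varphi$ of orders $0,\dots,m$ vanish. Hence $f-\varphi=w^{(m+1)}$ for some $w\in C_c^\infty(\mathbb R)$. Let $\bar p$ be the standard normal density of all variables other than $\zeta_m$.

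Choose smooth compactly supported cutoffs $\chi_1(\zeta_{-m},\xi)$ and $\chi_2(Z)$, with values in $[0,1]$, such that $\chi=\chi_1\chi_2$ satisfies $\int(1-\chi)\bar p\le\eta/8$. We also require that $\chi_2$ vanish near $z_\tau$ and that
$$\int\{\mathbb I(x<z_\tau)-\tau\}\chi_2(x)\varphi(x)\,dx=0.\tag{S.3}$$
For (S.3), retain the same fraction of the normal mass on each side of $z_\tau$. Next fix $\lambda$ so small that, on the support of $\chi$ and for every $t$,
$$\varepsilon(t)<0\iff Z<z_\tau.\tag{S.4}$$
None of these choices depends on $\delta$.

Define commuting differential operators and a function $p_1$ by
$$\mathsf D_j=\sigma_j^{-1}\partial_{\zeta_j}-\lambda^{-1}\partial_{\xi_j},\qquad G=w(\zeta_m)\chi\bar p,\qquad p_1=p_0+\delta^{m+1}H(\mathsf D)G.$$
In terms of coefficients, $\delta\mathsf D_m=\partial_{\zeta_m}+O(\delta)$. Also $\delta\mathsf D_j=O(\delta)$ for $j<m$, and $\delta\mathsf D_j=O(\delta^{-1/(2m)})$ for $j>m$. By (H2), every other monomial of $H(\delta\mathsf D)$ is $O(\delta\cdot\delta^{-m/(2m)})$. Therefore
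$$p_1=\bar p\,\{(1-\chi)\varphi(\zeta_m)+\chi f(\zeta_m)\}+O(\delta^{1/2}),\tag{S.5}$$
where the remainder is uniform and supported in the fixed compact support of $G$. The leading term is continuous and strictly positive. Hence $p_1>0$ for small $\delta$.

**Step 4: $p_1$ defines a mimic.** Consider any linear form
$$A=\sum_{l=1}^mc_lX(s_l)+\sum_jb_j(\sigma_j\zeta_j+\lambda\xi_j)+bZ.$$
Then $\mathsf D_jA=\sum_lc_l\phi_j(s_l)$. Integration by parts and (H1) give
$$\int e^{iA}H(\mathsf D)G=(-i)^{m+1}H(\mathsf D_0A,\dots,\mathsf D_KA)\int e^{iA}G=0.$$
Taking $A=0$ shows that $p_1$ is a probability density; call its law $P_1$. General $A$ shows that $(X(s_1),\dots,X(s_m),Y(\cdot))$ has the same law under $P_0$ and $P_1$.

The operator $H(\mathsf D)$ does not act on $Z$. So $p_1-p_0$ is $\chi_2(Z)\varphi(Z)$ times a function of $(\zeta,\xi)$. By (S.3) and (S.4),
$$\int[\mathbb I\{\varepsilon(t)<0\}-\tau]\,(p_1-p_0)\,dZ=0$$
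for all $\zeta$, $\xi$ and $t$. Integrating over $\xi$ gives $P_1\{\varepsilon(t)<0\mid X\}=\tau$. Thus $P_1$ is an $m$-mimic.

Let $p_*=f(\zeta_m)\bar p$. By (S.5), $d_{\rm TV}(p_1,p_*)\le\eta/4$ for small $\delta$. Under $p_*$ the error is Gaussian and independent of $X$. This proves the last assertion of the theorem.

**Step 5: the prediction error.** Both $U^*$ and $D$ are linear in $(\zeta,e)$, with coefficients determined by $P_0$. We find a linear map $T_\delta\to I$ such that, in $T_\delta(\zeta,e)$, the coordinate replacing $\zeta_m$ is $\pm D$ and $U^*$ is a function of the other coordinates.

In setting (a), put
$$c(\mathbf s)=\ell\Big\{g(\cdot)\prod_{l=1}^m(\cdot-s_l)\Big\}.$$
This polynomial in $\mathbf s$ is nonzero, since the coefficient of $s_1\cdots s_m$ is $\pm\ell(g)$. Take distinct times with $c(\mathbf s)\ne0$, which excludes only a null set. The matrix $M=(\phi_j(s_l))_{l\le m,\,j<m}$ is invertible, and as linear forms
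$$M^{-1}U^*\to(\zeta_0,\dots,\zeta_{m-1})^T.$$

Let $a^0$ solve $\sum_la_l^0\phi_j(s_l)=\ell(\phi_j)$ for $j<m$. The function $g\prod_l(\cdot-s_l)$ vanishes at the visit times and differs from $\phi_m$ by a combination of $\phi_0,\dots,\phi_{m-1}$. Hence
$$\delta^{-1}\{\ell(X^*)-(a^0)^TU^*\}\to c(\mathbf s)\zeta_m.$$
The form $\delta^{-1}(Q^*-\widetilde Q)$ is the component of the left side orthogonal to the span of $U^*$. That span converges to the span of $\zeta_0,\dots,\zeta_{m-1}$, which is orthogonal to $\zeta_m$. Thus $D\to\operatorname{sign}\{c(\mathbf s)\}\zeta_m$, and we may take
$$T_\delta(\zeta,e)=(M^{-1}U^*,\ \pm D,\ \zeta_{m+1},\dots,\zeta_{2m},\ e).$$

In setting (b), $\ell(X^*)=\delta\zeta_m$ and $\operatorname{Cov}(U^*,Q^*)=\delta^2h_m(\mathbf s)$. Since $\operatorname{Cov}(U^*)\succeq\sigma^2I$, we have $a=O(\delta^2)$ and $D\to\zeta_m$, uniformly in $\mathbf s$. Take
$$T_\delta(\zeta,e)=(\zeta_0,\dots,\zeta_{m-1},\ D,\ e+\delta\sigma^{-1}\zeta_mh_m(\mathbf s)).$$

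Under $p_*$, the vector $(\zeta,e)$ has a fixed product density. Linear changes of variables act continuously on $L^1$, so the law of $T_\delta(\zeta,e)$ converges to this product law in total variation. Since $f$ is even, for small $\delta$ the $P_1$-law of $(U^*,D)$ is within $\eta/2$ of a product law with second factor $f$. Replacing the first factor by $\operatorname{Law}(U^*)$ costs at most another $\eta/2$. This gives (3.1).

In setting (b) the convergence is uniform in $\mathbf s$. In setting (a) it holds almost everywhere, so one $\delta$ works outside a set of measure $\eta$. ∎

### S4. Proofs of Corollary 3.1 and Theorem 3.2

By Lemma S1 and symmetrization, there are even $f\in\mathcal F_m$ with $\int_{-z}^zf$ arbitrarily close to $\pi_m$. Corollary 3.1 now follows from Theorems 2.1 and 3.1(a).

For Theorem 3.2, let $\Psi_L=\{\psi:0\le\psi\le1,\ \int\psi\le L\}$. This set is convex and weak-* compact in $L^\infty$. Every $\psi\in\Psi_L$ satisfies $\inf_{\mathcal F_m}\int\psi f<1-\alpha$. Otherwise Lemma S1 gives $p\le\psi$ with $Ep(Z)\ge1-\alpha$, and $q=1-p$ contradicts $L<\Lambda_m$.

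Sion's (1958) theorem allows the interchange of infimum and maximum for a separately continuous bilinear function on two convex sets, one of them compact. Hence
$$\inf_{f\in\mathcal F_m}\max_{\psi\in\Psi_L}\int\psi f=\max_{\psi\in\Psi_L}\inf_{f\in\mathcal F_m}\int\psi f<1-\alpha.$$
Choose $f$ and $c>0$ with $\max_{\Psi_L}\int\psi f\le1-\alpha-2c$. This maximum is convex in $f$ and invariant under reflection, so $f$ may be taken even. Apply Theorem 3.1 with this $f$ and tolerance $\min(\eta,c)$.

For a band $C_n$, put $\psi(x)=P_0(\widetilde Q+\sqrt\omega x\in C_n)$. The same function results under $P_1$, and $\int\psi=E_{P_0}|C_n|/\sqrt\omega\le L$. The training data and the randomization are independent of the new subject. So (3.1) gives
$$P_1(Q^*\in C_n)\le\int\psi f+c\le1-\alpha-c.\qquad∎$$

### S5. Proof of Theorem 2.3

*Upper bounds.* Take $N=\lfloor m/2\rfloor$ and $\Theta=\sqrt N/2$. Lemmas S1 and S2 with (S.1) give $1-\alpha-\pi_m\le Cm^{-1/2}$.

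Let $V$ be symmetric, with finite variance and characteristic function supported in $[-1,1]$. Put $\psi(x)=P(|x-V/\Theta|\le z')$, so that $\int\psi=2z'$. Its Fourier transform vanishes outside $[-\Theta,\Theta]$ and is bounded by $2/|y|$. Lemma S2 therefore gives $|\int\psi(f-\varphi)|\le2^{-N}$ for $f\in\mathcal F_m$. A second-order expansion in $V/\Theta$ gives
$$\int\psi\varphi\ge2\Phi(z')-1-C\Theta^{-2}.$$
Thus $z'=z+C'/m$ ensures $\inf_{\mathcal F_m}\int\psi f\ge1-\alpha$ for large $m$. Lemma S1 yields $\Lambda_m\le2z'$.

*Lower bounds.* Choose $y\asymp\sqrt m$ with $y\ge3\sqrt{2m}$ and $\sin(yz)=1$. Apply Lemma S3 to standard normal variables with $y_j=y/\sqrt{2m}$, noting that $e^{-9/2}<1/80$. Tilt their joint law by $1\pm\frac12\operatorname{Re}F$. Then $\sum_j\zeta_j/\sqrt{2m}$ has $m$ normal moments and density $\varphi\pm h$, where
$$h(x)=\tfrac12\varphi(x)\{\cos(yx)+O(10^{-m})\}.$$
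By (S.2), $\int_{-z}^zh\ge cm^{-1/2}$. This proves the lower bound on $1-\alpha-\pi_m$.

Now put $\psi=(1-q_m)_+$, $v=\psi-\mathbb I_{[-z,z]}$ and $J=\int|v|$. Since $\int\psi(\varphi\pm h)\ge1-\alpha$,
$$\int v\varphi\ge\Big|\int\psi h\Big|\ge(cm^{-1/2}-J)_+.$$
The product $v\{\varphi(z)-\varphi\}$ is nonnegative everywhere. Hence
$$\varphi(z)(\Lambda_m-2z)=\int v\varphi+\int|v|\,|\varphi-\varphi(z)|.$$
Because $|v|\le1$, at least half the mass of $|v|$ lies at distance $J/8$ or more from $\pm z$. The last integral is therefore at least $c'\min(J^2,1)$. Whatever the value of $J$, the sum is at least $c''/m$. ∎

### S6. Proofs of Theorems 3.3 and 3.4

*Upper bound in Theorem 3.3.* Let $J=\lfloor m/3\rfloor$ and $N=\lfloor m/6\rfloor$, so that $k+J+2N\le m$ for large $m$. Let $\mathcal G$ be generated by $X(\mathbf s)$ and $X(j/J)$, $1\le j\le J$. Put $V=\ell(X)-E_{P_0}\{\ell(X)\mid\mathcal G\}$, a linear functional of $X$.

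Under $P_0$, $V$ is normal and independent of $\mathcal G$. Its standard deviation is at most
$$\sup\{\ell(h):\|h\|_{\mathbb H}\le1,\ h(j/J)=0\text{ for all }j\}\le CJ^{-d}.$$
The last step uses $\|h\|_2\le CJ^{-d}\|h^{(d)}\|_2$, which follows from Rolle's theorem and Poincaré's inequality on blocks of $d$ to $2d$ grid cells.

For bounded $\mathcal G$-measurable $T$ and $j\le2N$, the expectation $E(TV^j)$ depends only on $m$-point marginals. So under any mimic, the first $2N$ conditional moments of $V$ given $\mathcal G$ are the Gaussian ones. Lemma S2 applies conditionally, with $\Theta\asymp m^{d+1/2}$.

Conditioning on $U^*=u$ reweights the common law on $\mathcal G$ by a $\mathcal G$-measurable likelihood. The bound of Lemma S2 therefore holds for the difference between the two conditional characteristic functions of $\ell(X)$. Under $P_0$ this conditional law is normal with variance $\omega$. By (S.1), the coverages differ by $O(2^{-N}+m^{-d-1/2})$.

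*Lower bound in Theorem 3.3.* Take an interval on which $|b|$ is bounded away from zero. Place in it $2m$ disjoint translates of a smooth bump of constant sign and width of order $1/m$. After normalization they are orthonormal elements $h_j$ of $\mathbb H$, with $\ell(h_j)\asymp m^{-d-1/2}$. Under $P_0$,
$$X=X'+\sum_{j=1}^{2m}\zeta_jh_j,$$
where the $\zeta_j$ are independent standard normal and independent of $X'$.

Choose $\Omega\asymp m^{d+1/2}$ with $\Omega\ell(h_j)\ge3$ for all $j$ and $\sin(\Omega z\sqrt\omega)=1$. Let $\mathcal B=\{\max_j|\zeta_j|\le m^{1/4}\}$. For large $m$, we have $|\ell(X)-\ell(X')|\le1$ on $\mathcal B$. Lemma S3 applies to the law of $\zeta$ given $\mathcal B$, with $y_j=\Omega\ell(h_j)$. With $B=|a^Tu|+z\sqrt\omega$, define
$$v=\mathbb I_{\mathcal B}\,\mathbb I\{|\ell(X')|\le B+1\}\operatorname{Re}\big[e^{i\Omega\{\ell(X')-a^Tu\}}F(\zeta)\big].$$
Then $|v|\le2$, and $v=0$ unless $|\ell(X)|\le B+2$. Any $m$ values of $X$ depend on $X'$ and at most $m$ of the $\zeta_j$. Hence $v$ has conditional mean zero given any $m$ values of $X$.

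Let $g$ be a smooth compactly supported density with mass $\tau$ to the left of $-B-2$ and mass $1-\tau$ to the right of $B+2$. Give $X$ and the time-constant variable $Y-\alpha_\tau$ the joint law
$$P_0(dx)\,\big[\varphi\{y-\ell(x)+z_\tau\}-c_0v(x)g(y)\big]\,dy.$$
It is positive for a small $c_0>0$ that does not depend on $m$. It preserves the joint law of $Y$ and any $m$ values of $X$. Moreover,
$$P\{Y-\alpha_\tau<\ell(X)\mid X\}=\frac{\tau-c_0v\tau}{1-c_0v}=\tau.$$
So it is an $m$-mimic.

Its conditional coverage is $1-\alpha-c_0E_{P_0}\{v\,\mathbb I(|D|\le z)\mid U^*=u\}$. Given $U^*=u$, each $\zeta_j$ is normal under $P_0$ with bounded mean and variance at most one. Thus $\mathcal B^c$ has conditional probability $O(me^{-c\sqrt m})$. On $\mathcal B\cap\{|D|\le z\}$ we have $v=\cos(\Omega\sqrt\omega D)+O(10^{-m})$. By (S.2), the loss of coverage is of order $1/\Omega$. ∎

*Proof of Theorem 3.4.* Tilt the law of $X$ by a density proportional to $1-\cos[\Omega\{\ell(X)-a^Tu\}]$, as is usual in deconvolution lower bounds.

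Given the visit times and the error path, one subject's data consist of at most $2m$ linear functionals of $X$, each with bounded variance and independent normal noise. Under $P_0$, the conditional law of $\ell(X)$ given all this information is normal. Its variance is at least $\operatorname{Var}\ell(X)/(1+S)$, where $S$ is the sum of the signal-to-noise variance ratios. Hence it exceeds a constant $v_0>0$.

The likelihood ratio for one subject's data is therefore $1+O(e^{-\Omega^2v_0/2})$, uniformly. Choose $\Omega\asymp\sqrt{\log n}$ with $\Omega^2v_0\ge4\log n$ and $\sin(\Omega z\sqrt\omega)=1$. The laws of the training sample then differ by $O(n^{-1})$. The conditional coverage is
$$\frac{1-\alpha-\int_{-z}^z\cos(\Omega\sqrt\omega x)\varphi(x)\,dx}{1-e^{-\Omega^2\omega/2}},$$
and (S.2) completes the proof. ∎

### S7. The constants in Table 1

A polynomial bounded on one side has even degree. So $m=3$ and $m=5$ give the same constants as $m=2$ and $m=4$.

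Chebyshev's inequality gives $\pi_2=1-z^{-2}$ for $z\ge1$, with an extremal law on $\{0,\pm z\}$. Cantelli's inequality for the square gives
$$\pi_4=1-\frac{2}{2+(z^2-1)^2}\qquad(z^2\ge3).$$
The extremal law is symmetric, and its square takes the values $z^2$ and $1-2/(z^2-1)$. Setting these expressions equal to $0.95$ gives the multipliers $\sqrt{20}$ and $(1+\sqrt{38})^{1/2}$.

For lower bounds on $\Lambda_m$, suppose a law with $m$ normal moments has a uniform component of mass $w$ on $[-A,A]$. Integrating $1-q_m$ against it gives $1-\alpha\le1-w+w\Lambda_m/(2A)$, that is,
$$\Lambda_m\ge2A(1-\alpha/w).$$

For $m=2$ and $\alpha\le1/3$, take $w=3\alpha$, $A=\alpha^{-1/2}$, and put the remaining mass at zero. The polynomial $q=\alpha x^2$ attains the resulting bound, so $\Lambda_2=4/(3\sqrt\alpha)$.

For $m=4$ and $\alpha=0.05$, take $w=1/4$, $A^2=15/2$, and masses $3/8$ at $\pm2^{-1/2}$. This gives $\Lambda_4>4.381$. The feasible polynomial $q=(x^2-1/2)^2/45$ gives $\Lambda_4<4.387$.
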